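# THE HALPERN ITERATION OF THE DOUGLAS-RACHFORD ALGORITHM FOR AN INCONSISTENT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two intersecting closed convex sets, the shadows of the Halpern iteration of the Douglas-Rachford algorithm converge to the common point nearest to the anchor, provided that the parameters satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$. We ask what this iteration computes when the sets are disjoint and their distance is attained. The anchor turns out to be able to destroy convergence: for every such parameter sequence, there are a line, a compact convex set and an anchor in $\mathbb R^3$ for which the shadows diverge. We then prove that the shadows converge to the best approximation point nearest to the anchor, for all semialgebraic sets in Euclidean spaces and all anchors, if and only if $\lambda_n+\dots+\lambda_{2n}\to0$. The usual choices $\lambda_n=(n+2)^{-\alpha}$, $0<\alpha\le1$, violate this condition. For these choices and semialgebraic sets the shadows still converge, but the limit can miss the nearest point. The error is at most $1/\sqrt8$ times the distance from that point to the anchor, and this constant is attained.

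**Keywords.** Best approximation pair; Douglas-Rachford algorithm; Halpern iteration; Inconsistent feasibility problem; Semialgebraic set.

## 1. Introduction

Let $C$ and $D$ be nonempty closed convex subsets of a real Hilbert space $H$. The Douglas-Rachford algorithm (DRA) of Lions and Mercier [11] treats the problem

$$\text{find } x\in C\cap D \tag{1.1}$$

by iterating $T=P_C(2P_D-I)+I-P_D$. One often does not know beforehand whether (1.1) has a solution. The standard substitute for $C\cap D$ is

$$E=D\cap(C+v),\qquad v=P_{\overline{D-C}}(0).$$

It consists of the points of $D$ nearest to $C$, which we call best approximation points.

In 2004, Bauschke, Combettes and Luke [2] proved that, if $E\ne\emptyset$, the *shadows* $P_DT^nx$ are bounded and their weak cluster points lie in $E$. In 2017, Bauschke and Moursi [5] proved that these shadows converge weakly. A recent study of graph splitting methods for inconsistent problems is [9].

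In 2022, Wang and Wang [13] studied the Halpern iteration of DRA with anchor $u\in H$ and errors $e_n$:

$$\begin{cases}y_n=P_D(x_n+e_n),\\ z_n=P_C(2y_n-x_n-e_n),\\ x_{n+1}=\lambda_nu+(1-\lambda_n)(z_n-y_n+x_n+e_n),\end{cases}\tag{1.2}$$

where

$$\lambda_n\in(0,1),\qquad\lambda_n\to0,\qquad\sum_{n=0}^\infty\lambda_n=\infty.\tag{1.3}$$

For $C\cap D\neq\emptyset$ and suitable errors, they proved that $y_n\to P_DP_{\operatorname{Fix}T}u$. By [3], this limit is $P_{C\cap D}u$. A related Tikhonov scheme for consistent problems appears in [8].

In 2023, Park and Ryu [12] analysed Halpern iterations of nonexpansive maps without fixed points. For $\lambda_n=1/(n+2)$, they obtained rates at which residuals and normalized iterates recover the infimal displacement vector, which here is $v$. Such results detect inconsistency, but do not locate the shadows.

In view of [5] and [13], it is natural to ask:

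*If $C\cap D=\emptyset$ and $E\neq\emptyset$, do the shadows $y_n$ of (1.2) converge to $P_Eu$?*

Dykstra's algorithm has the corresponding property [1]. To our knowledge, the question has not been considered for (1.2). In this paper, we answer it as follows, assuming (1.3) and, at first, $e_n=0$.

- The answer is yes in dimension at most two. For every sequence (1.3), the shadows can diverge in $\mathbb R^3$, and in infinite dimension they can fail to converge strongly even when $E$ is a singleton (Section 3).
- The answer is yes for all semialgebraic sets in Euclidean spaces and all anchors if and only if $\sum_{j=n}^{2n}\lambda_j\to0$ (Theorem 4.2).
- For semialgebraic sets and $\lambda_n=(n+2)^{-\alpha}$, $0<\alpha\le1$, the shadows converge to some $\bar y\in E$ with $\|\bar y-P_Eu\|\le\|u-P_Eu\|/\sqrt8$. Equality can occur (Theorem 4.3).

Section 5 treats error sequences and gives a product form of the iteration that finds $P_Eu$ for all sequences (1.3).

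## 2. Preliminaries

From now on, $C\cap D=\emptyset$, $E\ne\emptyset$, and (1.3) holds. We put $p=P_Eu$ and $C'=C+v$. Until Section 5, $e_n=0$.

For a nonempty closed convex set $S$, the point $P_Sx\in S$ is characterized by $\langle x-P_Sx,s-P_Sx\rangle\le0$ for all $s\in S$. Applied to the definition of $v$, this gives

$$\langle v,d-q\rangle\ge0\ge\langle v,c-q\rangle\qquad(d\in D,\ c\in C',\ q\in E).\tag{2.1}$$

In particular, $v\perp E-E$. The operator $T$ is firmly nonexpansive [11], and $x_{n+1}=\lambda_nu+(1-\lambda_n)Tx_n$. Hence two runs with anchors $u,u'$ and arbitrary starting points satisfy

$$\limsup_{n\to\infty}\|y_n-y_n'\|\le\limsup_{n\to\infty}\|x_n-x_n'\|\le\|u-u'\|.\tag{2.2}$$

So the asymptotic behaviour does not depend on $x_0$.

**Lemma 2.1** ([14]). *Let $d_n\ge0$ satisfy $d_{n+1}\le(1-\lambda_n)d_n+\lambda_n\beta_n+\gamma_n$, where $\limsup\beta_n\le0$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Then $d_n\to0$.*

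A subset of $\mathbb R^d$ is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is. The next lemma records the Tarski-Seidenberg theorem and a consequence of the Puiseux expansion.

**Lemma 2.2** (see [7]). *Sets and maps defined by first-order formulas from semialgebraic data are semialgebraic. A bounded semialgebraic map $f:[1,\infty)\to\mathbb R^m$ is $C^1$ for large $t$, has a limit $f(\infty)$, and satisfies $f(t)-f(\infty)=O(t^{-\delta})$ and $\dot f(t)=O(t^{-1-\delta})$ for some $\delta>0$.*

As in [2], we remove the drift of the iterates along $-v$. For $t\ge0$ and $w\in H$, set

$$y=P_D(w-tv),\quad c=P_{C'}(2y-w+(t+1)v),\quad a=w-y,\quad r=y-c,\quad b=r-a.\tag{2.3}$$

Then $T_tw:=T(w-tv)+(t+1)v=w-r$ defines a firmly nonexpansive map, and

$$\langle a-tv,d-y\rangle\le0\quad(d\in D),\qquad\langle b+(t+1)v,c'-c\rangle\le0\quad(c'\in C').\tag{2.4}$$

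**Lemma 2.3.** *For $q\in E$, let $\Phi(q)=\langle a,y-q\rangle+\langle b,c-q\rangle$. Then*

(i) *both summands of $\Phi(q)$ are nonnegative, and $\Phi(q)=\langle r,T_tw-q\rangle\ge t\langle v,r\rangle\ge0$;*

(ii) *$\|T_tw-q\|^2=\|w-q\|^2-\|r\|^2-2\Phi(q)$ and $\|y-q\|\le\|w-q\|$;*

(iii) *$T_sw-T_tw\to0$ as $s/t\to1$, uniformly for bounded $w$.*

*Proof.* By (2.4) and (2.1),

$$\langle a,y-q\rangle\ge t\langle v,y-q\rangle\ge0,\qquad\langle b,c-q\rangle\ge-(t+1)\langle v,c-q\rangle\ge0.$$

Together with $b=r-a$ and $a+c=T_tw$, this gives (i). For (ii), expand $\|(T_tw-q)+r\|^2$ and note that $P_D(q-tv)=q$.

For (iii), let $y_s,c_s$ correspond to $(s,w)$. By (2.4),

$$y=P_D\Big(y+\frac st(a-tv)\Big),\qquad c=P_{C'}\Big(c+\frac{s+1}{t+1}\big(b+(t+1)v\big)\Big).$$

Thus $\|y_s-y\|\le|s/t-1|\,\|a\|$ and $\|c_s-c\|\le2\|y_s-y\|+|s/t-1|\,\|b\|$. The vectors $a$ and $b$ are bounded by (ii). □

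The drift of the Halpern iteration is measured by the normalizing sequence used in [12]:

$$t_0=0,\qquad t_{n+1}=(1-\lambda_n)(t_n+1).$$

Indeed, $w_n:=x_n+t_nv$ satisfies

$$w_{n+1}=\lambda_nu+(1-\lambda_n)T_{t_n}w_n.\tag{2.5}$$

We write $y_n,c_n,a_n,r_n,b_n,\Phi_n$ for the quantities attached to $(t_n,w_n)$. Then $y_n$ is the shadow in (1.2), and $c_n=z_n+v$.

**Lemma 2.4.**

(i) *$t_n\le n$, $t_n\to\infty$ and $t_{n+1}/t_n\to1$.*

(ii) *$t_n/n\to1$ if and only if $\sum_{j=n}^{2n}\lambda_j\to0$.*

(iii) *If $1/\lambda_{n+1}-1/\lambda_n\to\omega\in[0,\infty)$, then $\lambda_nt_n\to1/(1+\omega)$.*

*Proof.* Put $\pi_n=\prod_{i<n}(1-\lambda_i)^{-1}$. Then $t_n=\sum_{j<n}\pi_j/\pi_n$. Each term is at most $1$, and $\pi_{n-m}/\pi_n\to1$ for fixed $m$. With the recursion, this gives (i).

For (ii), use $n-t_n=\sum_{j<n}\lambda_j(t_j+1)$. If the block sums tend to zero, a dyadic decomposition gives $\sum_{j<n}(j+1)\lambda_j=o(n)$, so $t_n/n\to1$. Conversely, if $t_n/n\to1$, then $\frac n2\sum_{j=n}^{2n}\lambda_j\le2n+1-t_{2n+1}=o(n)$ for large $n$.

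For (iii), apply the Stolz-Cesàro theorem to $(\sum_{j<n}\pi_j)/(\pi_n/\lambda_n)$. The quotient of the increments is $(1-\lambda_n)/(1+1/\lambda_{n+1}-1/\lambda_n)$. □

## 3. The General Case

We first record what survives from the consistent case. Let $L$ be the closed linear span of $E-E$ and of the lineality spaces of $C$ and $D$.

**Theorem 3.1.** *For algorithm (1.2), the following hold:*

(i) *$\{y_n-z_n\}$ converges strongly to $v$;*

(ii) *$\{y_n\}$ is bounded and its weak cluster points lie in $E$;*

(iii) *if $u-p\in L+\mathbb Rv$, then $\{y_n\}$ converges strongly to $p$;*

(iv) *if $\dim H\le2$, then $y_n\to p$ for every $u$.*

*Proof.* (i) By (2.5) and Lemma 2.3, $\|w_n-q\|\le\max\{\|w_0-q\|,\|u-q\|\}$ for $q\in E$. Hence all the sequences in (2.3) are bounded, and

$$w_{n+1}=w_n-r_n+O(\lambda_n),\qquad\|w_{n+1}-q\|^2=\|w_n-q\|^2-\|r_n\|^2-2\Phi_n(q)+O(\lambda_n).\tag{3.1}$$

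By Lemma 2.3 (iii),

$$\|r_{n+1}\|\le\|T_{t_n}w_n-T_{t_n}w_{n+1}\|+o(1)\le\|r_n\|+o(1).$$

Summing (3.1) over $m$ consecutive indices now gives $m\limsup\|r_n\|^2\le\sup_n\|w_n-q\|^2$. Since $m$ is arbitrary, $r_n=y_n-z_n-v\to0$.

(ii) This follows from $y_n\in D$, $c_n\in C'$ and $y_n-c_n\to0$.

(iii) By (i) and Lemma 2.3 (i), $\langle a_n,y_n-q\rangle\to0$ for every $q\in E$. Subtracting two such relations, as in [5, Lemma 5.3], gives $\langle a_n,\ell\rangle\to0$ for $\ell\in E-E$. By (2.1), $v\perp L$. By (2.4), $a_n$ is then orthogonal to the lineality space of $D$, and $b_n=r_n-a_n$ to that of $C$. Therefore

$$\langle a_n,\ell\rangle\to0\qquad(\ell\in L).\tag{3.2}$$

Choose $\kappa$ such that $\tilde u=u-\kappa v\in p+L$, and put $\tilde w_n=w_n-\kappa v$. Then $P_E\tilde u=p$, and $\tilde w_{n+1}=\lambda_n\tilde u+(1-\lambda_n)T_{t_n-\kappa}\tilde w_n$ for large $n$. Hence

$$\|\tilde w_{n+1}-p\|^2\le(1-\lambda_n)\|\tilde w_n-p\|^2+2\lambda_n\langle\tilde u-p,\tilde w_{n+1}-p\rangle.$$

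By (3.2), the inner product is $\langle\tilde u-p,y_{n+1}-p\rangle+o(1)$. Its upper limit is nonpositive by (ii). Lemma 2.1 gives $\|y_n-p\|\le\|\tilde w_n-p\|\to0$.

(iv) If $E$ is a singleton, use (ii). Otherwise $L+\mathbb Rv=H$, and (iii) applies. □

All our counterexamples to convergence of the exact iteration have the following form. Let $H=X\times\mathbb R\times\mathbb R$, where $X$ is a Hilbert space, and call the last coordinate the *height*. Let $Q\ni0$ be a closed convex set whose points have nonnegative height, and take

$$D=X\times\{0\}\times\{0\},\qquad C=Q+(0,0,1).\tag{3.3}$$

Then $v=(0,0,-1)$, $C'=Q$ and $E=D\cap Q$. For $u=x_0=(0,-1,0)$, we have $p=0$ and $\|w_n\|\le1$. Writing $w_n=(s_n,-k_n,h_n)$ and $\theta_n=t_n+1+h_n$, we obtain $y_n=(s_n,0,0)$ and

$$\begin{gathered}c_n=(c_n^1,c_n^2,c_n^3)=P_Q(s_n,k_n,-\theta_n),\\ s_{n+1}=(1-\lambda_n)c_n^1,\qquad1-k_{n+1}=(1-\lambda_n)(1-k_n+c_n^2).\end{gathered}\tag{3.4}$$

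Also $h_{n+1}=(1-\lambda_n)(h_n+c_n^3)\ge0$, so $t_n+1\le\theta_n\le t_n+2$.

Suppose that $Q$ is a polytope of diameter at most $2$, that $F$ is its face of height zero, and that all vertices outside $F$ have height at least $\delta>0$. Then

$$c_n=P_F(s_n,k_n,0)\quad\text{whenever }t_n\ge2/\delta.\tag{3.5}$$

To see this, let $c=P_F(s_n,k_n,0)$. For a vertex $g$, the number $\langle(s_n,k_n,-\theta_n)-c,g-c\rangle$ is nonpositive if $g\in F$, and is at most $2-t_n\delta$ otherwise.

The next lemma shows that an arbitrarily small tilt of $F$ forces an excursion of fixed size.

**Lemma 3.2.** *Let $0<\varepsilon\le\beta\le1/8$. Let $\Delta\subset\mathbb R^2$ be the convex hull either of $(0,0),(1,\varepsilon)$ or of $(0,0),(1,0),(1,\varepsilon)$. Suppose that, for $n\ge N$, we have $\lambda_n\le1/2$ and the real sequences $s_n,k_n$ obey the second line of (3.4) with $(c_n^1,c_n^2)=P_\Delta(s_n,k_n)$. If $1-k_N-s_N\le\beta$ and $(c_n^1-s_n,c_n^2)\to0$, then $s_n>\frac12-2\beta$ for some $n\ge N$.*

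*Proof.* Suppose not. Then $c_n^1=s_{n+1}/(1-\lambda_n)<1$ for $n\ge N$. So $(1,\varepsilon)$ is a feasible direction of $\Delta$ at $(c_n^1,c_n^2)$, and

$$c_n^1-s_n\ge\varepsilon(k_n-c_n^2),\qquad0\le c_n^2\le\varepsilon c_n^1\le\varepsilon.\tag{3.6}$$

We show by induction that $\ell_n:=1-k_n-s_n\le\beta$ for $n\ge N$. If $\ell_n\le\beta$, then $k_n\ge s_n+3\beta$. If we had $c_n^2>c_n^1-s_n$, then (3.6) would give $c_n^1<s_n+\varepsilon$ and $k_n<c_n^1+c_n^2<s_n+2\varepsilon$, which is impossible. Consequently,

$$\ell_{n+1}=(1-\lambda_n)(\ell_n+c_n^2-c_n^1+s_n)\le\beta.$$

It follows that $k_n\ge1/2$ for all $n\ge N$. Letting $n\to\infty$ in (3.6) gives $0\ge\varepsilon/2$, a contradiction. □

Let $S=[0,1]\times\{0\}\times\{0\}$. Let $\mathcal K$ be the space of compact convex sets $Q$ with $S\subset Q\subset[0,1]^3$, which is complete in the Hausdorff metric. For $Q\in\mathcal K$ and $X=\mathbb R$, the pair (3.3) has $E=S$.

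**Theorem 3.3.** *Fix any sequence satisfying (1.3). There is a dense $G_\delta$ set of $Q\in\mathcal K$ such that, for the pair (3.3) and every starting point, the following hold:*

(i) *for $u=(0,-1,0)$, every point of $[0,\frac12]\times\{0\}\times\{0\}$ is a cluster point of $\{y_n\}$;*

(ii) *$\{y_n\}$ diverges for every anchor at distance less than $1/4$ from $(0,-1,0)$.*

*Proof.* By (2.2), it suffices to prove (i) for $x_0=u$. Each $w_n$ depends continuously on $Q$. For integers $m\ge8$, the sets

$$\mathcal U_m=\{Q:s_n<1/m\text{ for some }n\ge m\},\qquad\mathcal V_m=\{Q:s_n>1/2-2/m\text{ for some }n\ge m\}$$

are therefore open.

Let $Q$ be the convex hull of $S$ and finitely many points of the cube of positive height. Such polytopes are dense in $\mathcal K$. For this $Q$, (3.5) holds with $F=S$ and some $\delta>0$. So for large $n$,

$$0\le s_{n+1}\le(1-\lambda_n)s_n,\qquad1-k_{n+1}=(1-\lambda_n)(1-k_n).$$

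Thus $(s_n,k_n)\to(0,1)$, and $\mathcal U_m$ is dense.

Choose $N\ge m$ such that $1-k_N-s_N<1/m$, and such that $\lambda_n\le1/2$ and $t_n\ge2/\delta$ for all $n\ge N$. Put $Q_\varepsilon=\operatorname{conv}(Q\cup\{(1,\varepsilon,0)\})$. For small $\varepsilon>0$, the iteration for $Q_\varepsilon$ still satisfies $1-k_N-s_N<1/m$. Its face of height zero is the triangle of Lemma 3.2, and (3.5) holds with the same $\delta$. By Theorem 3.1 (i), Lemma 3.2 applies with $\beta=1/m$. Hence $Q_\varepsilon\in\mathcal V_m$, and $\mathcal V_m$ is dense.

By Baire's theorem, $\bigcap_m(\mathcal U_m\cap\mathcal V_m)$ is a dense $G_\delta$ set. On it, $\liminf s_n=0$ and $\limsup s_n\ge1/2$. Since $s_{n+1}-s_n\to0$ by (3.1), assertion (i) follows. □

**Theorem 3.4.** *For every sequence satisfying (1.3), there is a pair (3.3) with $X=\ell^2$ and $E=\{0\}$ such that, for $u=(0,-1,0)$, the sequence $\{y_n\}$ converges weakly but not strongly.*

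*Proof.* Take $x_0=u$, and let $\{f_j\}$ be the standard basis. For $\varepsilon_j,\delta_j\in[0,1]$, put

$$g_j=(f_j,\varepsilon_j,\delta_j),\qquad Q=\overline{\operatorname{conv}}\{0,g_1,g_2,\dots\},\qquad Q_m=\operatorname{conv}\{0,g_1,\dots,g_m\}.$$

Each iterate depends continuously on the parameters in the supremum norm. If all parameters with $j>m$ vanish, the orthogonal projection onto $H_m=\operatorname{span}\{f_1,\dots,f_m\}\times\mathbb R^2$ maps $Q$ into $Q_m$. In that case $P_Q=P_{Q_m}$ on $H_m$, so the iterations for $Q$ and $Q_m$ coincide.

We choose positive parameters inductively, keeping those not yet chosen equal to zero. Suppose that those with $j\le m$ are chosen, and let $\delta=\min\{1,\delta_1,\dots,\delta_m\}$. By (3.5) for $Q_m$, we have $c_n=0$ eventually, so $k_n\to1$. Fix $N\ge m$ with $1-k_N<1/8$, and with $\lambda_n\le1/2$ and $t_n\ge2/\delta$ for $n\ge N$.

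Give $\varepsilon_{m+1}$ a sufficiently small positive value. The face of height zero of $Q_{m+1}$ is now $[0,g_{m+1}]$. Lemma 3.2 applies to $(\langle s_n,f_{m+1}\rangle,k_n)$ with $\beta=1/8$, and gives $n_m\ge m$ with $\|y_{n_m}\|>1/4$. By continuity, this inequality persists if all remaining parameters are at most some $\rho_m>0$. We impose this bound on $\delta_{m+1}>0$ and on all later choices.

For the resulting $Q$, we have $\limsup\|y_n\|\ge1/4$. Every $(s,k,h)\in Q$ satisfies $0\le\delta_j\langle s,f_j\rangle\le h$ for all $j$. Hence $E=\{0\}$, and $y_n\rightharpoonup0$ by Theorem 3.1 (ii). □

**Remark 3.5.** For every pair in Theorem 3.3, the shadows of the unanchored DRA converge by [5, Theorem 5.5]. The divergence is therefore caused by the anchor. Dimension three is the least possible, by Theorem 3.1 (iv).

## 4. The Semialgebraic Case

The extremal example in this section is (3.3) with $X=\mathbb R$ and the circular cone

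$$Q=\{(s,k,h):s\ge0,\ h\ge0,\ k^2\le2sh\}.\tag{4.1}$$

Here $E=[0,\infty)\times\{0\}\times\{0\}$.

**Lemma 4.1.** *Let $Q$ be given by (4.1), let $s\ge0$ and $\theta>0$, and write $(c^1,c^2,c^3)=P_Q(s,k,-\theta)$. Then $c^2=\gamma k$ with $\gamma\in[0,1]$. As $\theta\to\infty$, uniformly for bounded $(s,k)$,*

$$c^1=s+\frac{k^2}{2\theta}+O(\theta^{-2}),\qquad\gamma=\frac s\theta+O(\theta^{-2}).$$

*Proof.* Identify $(s,k,h)$ isometrically with the symmetric matrix having diagonal $s,h$ and off-diagonal entry $k/\sqrt2$. Then $Q$ is the positive semidefinite cone. The matrix of $(s,k,-\theta)$ has one negative eigenvalue. Its other eigenvalue $\mu\ge s$ satisfies $(\mu-s)(\mu+\theta)=k^2/2$, with eigenvector $(1,\rho)$, where $\rho=k/(\sqrt2(\mu+\theta))$. The projection is therefore $\mu(1+\rho^2)^{-1}(1,\sqrt2\rho,\rho^2)$. The assertions follow with $\gamma=\mu/((1+\rho^2)(\mu+\theta))$. □

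**Theorem 4.2.** *For a sequence satisfying (1.3), the following are equivalent:*

(i) *$\sum_{j=n}^{2n}\lambda_j\to0$;*

(ii) *for every $d$, all disjoint closed convex semialgebraic sets $C,D\subset\mathbb R^d$ with $E\ne\emptyset$, and all $u,x_0$, one has $(y_n,z_n)\to(P_Eu,P_Eu-v)$;*

(iii) *$y_n\to P_Eu$ in the single example (3.3), (4.1) with $u=x_0=(0,-1,0)$.*

*Proof.* Clearly (ii) implies (iii).

**(i) ⇒ (ii).** After a translation, $0$ lies in the relative interior of $E$. Put $V=\operatorname{span}E$ and $\Phi_n=\Phi_n(0)$. Let $B$ be a closed ball centred at $0$ containing all $y_n,c_n$ in its interior. Choose $\rho>0$ such that $E\cap B$ contains the ball of radius $\rho$ about $0$ in $V$. By Lemma 2.4, $t_n/n\to1$. By Theorem 3.1, the distances from $y_n$ and $c_n$ to $E$ tend to zero.

*Step 1. A substitute for the fixed point set.* Define

$$\sigma_t(\xi)=\max\{\langle\xi-tv,d-c\rangle:d\in D\cap B,\ c\in C'\cap B\}.$$

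This function is convex, $\sigma_t(0)=0$, and $\sigma_t(\xi)\ge\rho\|P_V\xi\|$. For $\xi\in\mathbb R^d$, let $\xi(t)$ be the unique minimizer in

$$\mu_t(\xi)=\min_{\xi'}\{t\sigma_t(\xi')+\|\xi'-\xi\|^2\}\in[0,\|\xi\|^2].$$

By Lemma 2.2, $\mu(\xi)=\lim_{t\to\infty}\mu_t(\xi)$ exists. The function $\mu$ is finite, convex and nonnegative. So $K=\{\xi:\mu(\xi)=0\}$ is closed and convex, and it contains $0$. For $\xi\in K$, Lemma 2.2 gives $\delta>0$ with

$$\xi(t)\to\xi,\qquad\sigma_t(\xi(t))+\|\dot\xi(t)\|=O(t^{-1-\delta}).\tag{4.2}$$

In particular, $K\subset V^\perp$. Thus $Z=E+K$ is closed and convex, and $P_Zu=p+P_Ku$.

Let $\zeta=q+\xi$ with $q\in E$ and $\xi\in K$, and put $\zeta_n=q+\xi(t_n)$. By Lemma 2.3 (i),

$$\langle r_n,T_{t_n}w_n-\zeta_n\rangle\ge\langle t_nv-\xi(t_n),r_n\rangle\ge-\sigma_{t_n}(\xi(t_n)).$$

Hence $\|T_{t_n}w_n-\zeta_n\|^2\le\|w_n-\zeta_n\|^2+2\sigma_{t_n}(\xi(t_n))$. Since $|t_{n+1}-t_n|\le1+(n+1)\lambda_n$, (4.2) also gives

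$$\|\zeta_{n+1}-\zeta_n\|=O(n^{-1-\delta}+n^{-\delta}\lambda_n).$$

The right side is summable, because the sums of $\lambda_n$ over dyadic blocks are bounded. Using (2.5), we obtain

$$\|w_{n+1}-\zeta_{n+1}\|^2\le(1-\lambda_n)\|w_n-\zeta_n\|^2+2\lambda_n\langle u-\zeta_n,w_{n+1}-\zeta_n\rangle+\gamma_n,\tag{4.3}$$

where $\gamma_n\ge0$, $\sum\gamma_n<\infty$ and $\zeta_n\to\zeta$.

*Step 2. Suppose that, along a sequence of integers $N\to\infty$,*

$$w_{2N}\to\zeta,\qquad\sum_{n=N}^{2N-1}(\|r_n\|^2+\Phi_n)\to0.\tag{4.4}$$

*Then $\zeta\in Z$.*

All estimates in this step are uniform for indices in $[N,2N]$. By (3.1), (i) and (4.4),

$$\sum_{j=m}^{n-1}r_j=w_m-w_n+o(1),\qquad\|w_n\|^2=\|w_{2N}\|^2+o(1).\tag{4.5}$$

For $q\in E$, we have $\Phi_n-\langle r_n,q\rangle=\Phi_n(q)\ge0$. Thus $\rho\|P_Vr_n\|\le\Phi_n$, and $P_V(w_m-w_n)=o(1)$. Since $y_j$ and $c_j$ are bounded and approach $V$,

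$$\langle y_j,w_m-w_n\rangle=o(1),\qquad\langle c_j,w_m-w_n\rangle=o(1).\tag{4.6}$$

Let $N\le n<2N$. Add the two inequalities (2.4), and use (2.1) with $q=0$ together with $t_n+1\le2N$. This yields

$$\langle a_n-2Nv,d-c\rangle+\langle r_n,c\rangle\le\Phi_n\qquad(d\in D,\ c\in C').\tag{4.7}$$

Take $d=y_j$ and $c=c_j$, where $N\le j<2N$. For large $N$, we have $2N\langle v,r_j\rangle\le3t_j\langle v,r_j\rangle\le3\Phi_j$. Therefore

$$\langle a_n,r_j\rangle+\langle r_n,c_j\rangle\le\Phi_n+3\Phi_j.$$

Sum over the triangle $N\le n\le j<2N$ and divide by $N$. By (4.4) and (4.5),

$$\frac1N\sum_{n=N}^{2N-1}\langle a_n,w_n-w_{2N}\rangle+\frac1N\sum_{j=N}^{2N-1}\langle w_N-w_{j+1},c_j\rangle\le o(1).$$

The second average is $o(1)$ by (4.6). In the first, $a_n=w_n-y_n$, so (4.5) and (4.6) show that each term equals $\frac12\|w_n-w_{2N}\|^2+o(1)$. We conclude that

$$\frac1N\sum_{n=N}^{2N-1}\|w_n-\zeta\|^2\to0.\tag{4.8}$$

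By (4.8), we can choose $m=m(N)\in[N,3N/2]$ with $w_m\to\zeta$. Let a bar denote the average over $m\le n<2N$. Then $\bar w\to\zeta$ by (4.8), $\bar r=o(1/N)$ by (4.5), and $\bar\Phi=o(1/N)$ by (4.4). Averaging (4.7) gives $2N\sigma_{2N}(\bar a)\to0$. Along a subsequence, $\bar y\to q\in E$, and hence $\bar a\to\zeta-q$. So $\mu_{2N}(\zeta-q)\to0$, which means that $\zeta-q\in K$.

*Step 3. Every cluster point of $\{w_n\}$ lies in $Z$.* Let $w_{n_i}\to w^*$ and $l_i=\lfloor\log_2n_i\rfloor$. By (i), there are integers $m_i\to\infty$ with $m_i\le l_i/2$ such that

$$\sum_{2^{l_i-m_i}\le n\le n_i}\lambda_n\to0.$$

By (3.1), the sums of $\|r_n\|^2+\Phi_n$ over these ranges are bounded. Each range contains $m_i$ disjoint dyadic blocks. On one of them, say $[N_i,2N_i)$, the sum is $O(1/m_i)$. After passing to a subsequence, Step 2 gives $w_{2N_i}\to\zeta\in Z$. Summing (4.3) over $2N_i\le n<n_i$ shows that $w_{n_i}\to\zeta$. Thus $w^*\in Z$.

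*Step 4. Conclusion.* Take $\zeta=P_Zu$ in (4.3). By Step 3, the inner product there has nonpositive upper limit. Lemma 2.1 gives $w_n\to p+P_Ku$, so $P_Vw_n\to p$. Since $P_Va_n\to0$ by (3.2) and $y_n$ approaches $V$, we get $y_n\to p$. Finally, $z_n\to p-v$ by Theorem 3.1 (i).

**(iii) ⇒ (i).** In the notation (3.4), assertion (iii) says that $s_n\to0$. We have $s_n\ge0$, and Lemma 4.1 gives

$$s_{n+1}=(1-\lambda_n)\Big(s_n+\frac{k_n^2}{2t_n}+O(t_n^{-2})\Big),\qquad k_{n+1}=\lambda_n+(1-\lambda_n)(1-\gamma_n)k_n,\tag{4.9}$$

where $\gamma_n\in[0,1]$ and $t_n\gamma_n\to0$. In particular, $0<k_n\le1$. Put $m_n=t_nk_n$. For large $n$, we have $(1-\gamma_n)(t_n+1)\ge t_n$ and $\lambda_n\le1/2$, so

$$m_{n+1}\ge(1-\lambda_n)^2m_n+\lambda_n(1-\lambda_n)(t_n+1)\ge\min\{m_n,t_n/3\}.\tag{4.10}$$

The last step uses $\lambda(1-\lambda)\ge\frac13(1-(1-\lambda)^2)$ for $0\le\lambda\le1/2$.

We claim that $k_n\to0$. Otherwise there is $\alpha\in(0,1/6]$ with $k_N\ge2\alpha$ for arbitrarily large $N$. Fix a large such $N$. Let $j\ge N$ satisfy $t_j=\min_{i\ge N}t_i$, and let $n>j$ be the first index with $t_n\ge2t_j$. By (4.10), $m_i\ge2\alpha t_j$ for all $i\ge N$. Hence $k_i\ge\alpha$ for $j\le i<n$. For these $i$, (4.9) and the definition of $t_{i+1}$ give

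$$s_{i+1}\ge(1-\lambda_i)\Big(s_i+\frac{\alpha^2}{5t_j}\Big),\qquad t_{i+1}-t_j\le(1-\lambda_i)(t_i-t_j+1).$$

By induction, $s_i\ge\alpha^2(t_i-t_j)/(5t_j)$ for $j\le i\le n$. Thus $s_n\ge\alpha^2/5$, contrary to $s_n\to0$. This proves the claim.

For large $n$, the first inequality in (4.10) now gives

$$m_{n+1}-m_n\ge\tfrac12\lambda_n(t_n+1)=\tfrac12(1+t_n-t_{n+1}).$$

Summing, we find $t_n(1+2k_n)\ge n-O(1)$. Hence $t_n/n\to1$, and (i) follows from Lemma 2.4. □

The sequence $\lambda_n=1/((n+2)\log(n+2))$ satisfies (1.3) and condition (i). The usual sequences $\lambda_n=(n+2)^{-\alpha}$ do not satisfy (i). By Lemma 2.4 (iii), they have $\lambda_nt_n\to1$ when $0<\alpha<1$, and $\lambda_nt_n\to1/2$ when $\alpha=1$. The next theorem covers them.

**Theorem 4.3.** *Let $C,D\subset\mathbb R^d$ be semialgebraic, and suppose that $\lambda_nt_n\to\tau\in(0,\infty)$. Then the following hold:*

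(i) *$\{y_n\}$ converges to a point $\bar y\in E$ that depends only on $C$, $D$, $u$ and $\tau$;*

(ii) *$\|\bar y-P_Eu\|\le\|u-P_Eu\|/\sqrt8$;*

(iii) *equality holds in (ii) for the pair (3.3), (4.1) with $u=(0,-\sqrt8\,\tau,0)$.*

*Proof.* We compare the iteration with an implicit path, as in [10]. The use of Puiseux expansions for such paths goes back to [6].

(i) For $t\ge1$, let $w(t)$ be the fixed point of the contraction $w\mapsto(\tau u+tT_tw)/(\tau+t)$. Attach $y(t),c(t),a(t),r(t),b(t)$ to $(t,w(t))$ by (2.3). Then

$$t\,r(t)=\tau(u-w(t)),\qquad\|w(t)-p\|\le\|u-p\|.\tag{4.11}$$

All these curves are bounded and semialgebraic. By (4.11),

$$\lambda_nu+(1-\lambda_n)T_{t_n}w(t_n)-w(t_n)=\Big(\lambda_n-\frac{(1-\lambda_n)\tau}{t_n}\Big)(u-w(t_n))=o(\lambda_n).$$

Since $t_{n+1}-t_n=O(1)$, Lemma 2.2 also gives $w(t_{n+1})-w(t_n)=o(\lambda_n)$. Therefore

$$\|w_{n+1}-w(t_{n+1})\|\le(1-\lambda_n)\|w_n-w(t_n)\|+o(\lambda_n).$$

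By Lemma 2.1, $w_n-w(t_n)\to0$. So $y_n\to\bar y:=y(\infty)$ and $a_n\to\bar a:=a(\infty)$. Theorem 3.1 and (3.2) give $\bar y\in E$ and $\bar a\perp\bar y-p$.

(ii) By (4.11), $t\,r(t)\to m:=\tau(u-\bar y-\bar a)$. By Lemma 2.3 (i),

$$0\le t^2\langle v,r\rangle\le\langle tr,w-r-p\rangle.$$

Hence $t^2\langle v,r\rangle$ has a finite limit $\psi$, and

$$\psi\le\langle m,\bar y+\bar a-p\rangle.\tag{4.12}$$

By (2.1), $0\le-\langle v,c-p\rangle\le\langle v,r\rangle$. Apply Lemma 2.2 to the bounded functions $tr$, $t^2\langle v,r\rangle$, $c$ and $t^2\langle v,c-p\rangle$. It gives

$$t^2\dot r\to-m,\qquad t^3\langle v,\dot r\rangle\to-2\psi,\qquad t\dot c\to0,\qquad t^2\langle v,\dot c\rangle\to0.$$

By (2.4), the function $s\mapsto\langle a(t)-tv,y(s)\rangle$ is maximal at $s=t$. Thus $\langle a-tv,\dot y\rangle=0$ for large $t$, and likewise $\langle b+(t+1)v,\dot c\rangle=0$. Adding these identities gives

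$$\langle a-tv,\dot r\rangle+\langle r+v,\dot c\rangle=0.$$

Multiply by $t^2$ and let $t\to\infty$ to obtain $2\psi=\langle\bar a,m\rangle$. Now (4.12) becomes

$$\langle u-\bar y-\bar a,\ \bar y-p+\bar a/2\rangle\ge0.$$

Since $\bar a\perp\bar y-p$ and $\langle u-p,\bar y-p\rangle\le0$, it follows that

$$\|\bar y-p\|^2\le\tfrac12\big(\langle u-p,\bar a\rangle-\|\bar a\|^2\big)\le\tfrac18\|u-p\|^2.$$

(iii) Take $u=(0,-\kappa,0)$ with $\kappa>0$, so that $p=0$. By the fixed point equation, the first coordinate of $w(t)$ is nonnegative. Write $w(\infty)=(s,-k,h)$. Lemma 4.1 and (4.11) give $\tau s=k^2/2$ and $\tau(\kappa-k)=sk$. That is,

$$\bar y=\Big(\frac{k^2}{2\tau},0,0\Big),\qquad\text{where }k\text{ is the real root of }k+\frac{k^3}{2\tau^2}=\kappa.\tag{4.13}$$

For $\kappa=\sqrt8\,\tau$, we get $k=\sqrt2\,\tau$ and $\|\bar y\|=\tau=\kappa/\sqrt8$. □

**Remark 4.4.** Take the cone (4.1), $u=(0,-3,0)$ and $\lambda_n=1/(n+2)$. Formula (4.13) gives $y_n\to(1,0,0)$, although $P_Eu=0$. The choice $\lambda_n=(n+2)^{-1/2}$ gives a different nonzero limit, while $\lambda_n=1/((n+2)\log(n+2))$ gives $0$. In the consistent case of [13], all sequences (1.3) lead to the same limit.

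## 5. Applications

We first return to the error criterion of [13],

$$\|e_n\|\le\eta_n\|T(x_n+e_n)-x_n\|.\tag{5.1}$$

**Theorem 5.1.** *Assume (5.1), with $\sum\eta_n<\infty$ or $\eta_n/\lambda_n\to0$. Then the sequences $x_n,y_n,z_n$ of (1.2) differ from those of the exact iteration by strongly null sequences. In particular, the convergence and divergence statements of Sections 3 and 4 persist under these errors.*

*Proof.* Let $x_n^\circ$ be the exact iterates and $d_n=\|x_n-x_n^\circ\|$. By Theorem 3.1 (i), $M=\sup_n\|Tx_n^\circ-x_n^\circ\|$ is finite. Since $T$ and $I-T$ are nonexpansive, (5.1) gives $\|e_n\|\le\eta_n(\|e_n\|+d_n+M)$. So, for large $n$,

$$\|e_n\|\le2\eta_n(d_n+M),\qquad d_{n+1}\le(1-\lambda_n)d_n+2\eta_n(d_n+M).$$

If $\sum\eta_n<\infty$, then $\{d_n\}$ is bounded, because $d_{n+1}+M\le(1+2\eta_n)(d_n+M)$. If $\eta_n/\lambda_n\to0$, then eventually $d_{n+1}\le(1-\lambda_n/2)d_n+2M\eta_n$. In both cases, Lemma 2.1 gives $d_n\to0$, and then $e_n\to0$. Nonexpansiveness of the projections completes the proof. □

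**Remark 5.2.** In the consistent case, either $\sum\eta_n^2<\infty$ or $\eta_n^2/\lambda_n\to0$ suffices [13]. Here even both together do not. Take $D=\mathbb R\times\{0\}$, $C=\mathbb R\times\{1\}$, $u=x_0=0$, $\lambda_n=1/(n+2)$, $\eta_n=(n+1)^{-2/3}$ and $e_n=(\eta_n,0)$. Then $Tx=x+(0,1)$, so (5.1) holds. The first coordinate of $x_n$ is $(n+1)^{-1}\sum_{j=1}^nj^{1/3}$, and the shadows are unbounded.

Finally, the failures in Sections 3 and 4 can be avoided by the standard product space formulation, which was used for the unanchored inconsistent DRA in [4]. It still requires one projection onto each of $C$ and $D$ per step.

**Theorem 5.3.** *Let $C,D$ be disjoint closed convex subsets of a Hilbert space with $E\ne\emptyset$, and assume (1.3). Run (1.2) in $H\times H$ with*

$$\mathbf C=C\times D,\qquad\mathbf D=\{(x,x):x\in H\},\qquad\mathbf u=(u,u),$$

*and with errors as in Theorem 5.1. Then $\{\mathbf z_n\}$ converges strongly to the best approximation pair $(P_Eu-v,P_Eu)$.*

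*Proof.* For $c\in C$ and $d\in D$,

$$\|x-c\|^2+\|x-d\|^2\ge\tfrac12\|d-c\|^2\ge\tfrac12\|v\|^2.$$

Equality holds throughout exactly when $d\in E$, $c=d-v$ and $x=d-v/2$. Hence the product problem has gap vector $\mathbf v=(v/2,-v/2)$ and best approximation set $\mathbf E=\{(q-v/2,q-v/2):q\in E\}$. Since $v\perp E-E$, we have $P_{\mathbf E}\mathbf u=(p-v/2,p-v/2)$. The vector $\mathbf u-P_{\mathbf E}\mathbf u$ lies in the subspace $\mathbf D$. Theorem 3.1 (i), (iii) and Theorem 5.1 therefore give $\mathbf z_n\to P_{\mathbf E}\mathbf u-\mathbf v=(p-v,p)$. □
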